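\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\tr}{\mathbf{tr}\,}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\LARGE\bf Exact Spectral Control of Mobile Robot Networks\\ from Every Initial Configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the link weights of a robot network decay exponentially with distance, its spectrum can be shaped by moving the robots. Zavlanos, Preciado and Jadbabaie proposed a gradient controller for this task and stated that, for the $\ell_1$ distance and suitable initial states, it approximates prescribed adjacency spectral moments. We show that this guarantee can fail on an open set of initial states, and we prove a stronger one for a modified controller whose noise vanishes with the error. Given any realizable moments and a bound on the weighted degrees of one realization, the moments converge almost surely to their exact targets from every initial configuration. This holds in every dimension, for every norm, and for both the adjacency and the Laplacian matrix. For a fixed degree bound and a fixed accuracy, $n$ robots in $\mathbb{R}^d$ that start within distance $O(n^{1/d})$ of the origin reach that accuracy, measured by the potential per robot, in time $O(n^{2/d}\log n)$ with probability at least $1-e^{-n}$. No convexity or nondegeneracy assumption is needed.
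\end{abstract}

\section{Introduction}

Averaging, synchronization and spreading processes on a network are governed by its adjacency and Laplacian eigenvalues. In a team of mobile robots these eigenvalues depend on the positions, so one can try to assign them by motion control. Zavlanos, Preciado and Jadbabaie \cite{ZPJ} approached this problem through the spectral moments, which determine the spectrum. Their main result \cite[Theorem 5]{ZPJ} concerns gradient descent on a quadratic moment error with a barrier. It states that the adjacency moments become arbitrarily close to their targets, provided that distances are measured in the $\ell_1$ norm and every moment starts above its target. It gives no rate, and the Euclidean distance and the Laplacian are left open. The statement also fails for three robots in the plane, as we show in Example~\ref{ex_counter}.

Related work includes the control of Laplacian moments by greedy edge operations, which may stop at local minima \cite{PZJ}, and the optimization of spectral functions of point sets \cite{OM}. Recent swarm controllers address connectivity through spectral proxies \cite{CL}, or regulate moments of the positions themselves \cite{CG}. We know of no earlier valid global convergence guarantee for the problem of \cite{ZPJ}, apart from what general stochastic optimization provides. Annealed diffusions find global minima of broad classes of functions \cite{CHS}, but general time bounds for such dynamics are exponential in the number of variables \cite{RRT}, and hence in the number of robots.

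In this paper, we construct a memoryless, time-invariant stochastic feedback law and prove two things about it (Theorem~\ref{thm_main}). First, for every realizable target and every initial state, the moments converge exactly, with probability one. Any norm is allowed, and so is the Laplacian, which gives both extensions asked for in \cite{ZPJ} for the modified law. Second, when the weighted degrees of the target are bounded, a fixed accuracy is reached in time polynomial in the number of robots. In the plane, from a bounded starting region, this time is $O(n\log n)$. The constant is exponential in a power of the inverse accuracy.

The second result rests on the geometry of the network. Whenever the error per robot is large, it can be reduced by taking a bounded number of robots out of the formation and reassembling them in empty space. There are so many ways of doing this that weak noise finds one quickly. These rearrangements appear only in the analysis, and the controller does not compute them.

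Several of our tools are borrowed. Noise that depends on the objective value is studied in \cite{ERY,W}, and \cite{ZLC} bounds hitting times of Langevin dynamics by isoperimetry outside the target set. The idea that local dynamics can optimize a per-particle quantity without mixing goes back to Holley's work on spin systems \cite{Hol}. We also use shifted grids \cite{HM}, Maurey's sampling argument \cite{Pis}, and comparison of Dirichlet forms along paths \cite{DS}.

Section~\ref{sec_prelim} fixes notation and states the problem. Section~\ref{sec_control} defines the controller and proves its convergence. Section~\ref{sec_examples} contains the counterexample and an application to large formations.

\section{Preliminaries \& Problem Definition}
\label{sec_prelim}

\subsection{Notation and Preliminaries}

We identify a weighted graph on $\nu$ nodes with its adjacency matrix $A=[a_{ij}]$, which is symmetric and nonnegative with zero diagonal. Its degrees are $D_i=\sum_j a_{ij}$, and we write $\|A\|_\Sigma=\sum_{i,j}|a_{ij}|$. Throughout, $M(A)$ is either $A$ or the Laplacian $\mathrm{diag}(D_i)-A$, and
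\[
m_k(A)\triangleq\tfrac1\nu\tr M(A)^k .
\]
The symbol $|\cdot|$ denotes Euclidean norm or cardinality.

\begin{lemma}\label{lem_trace}
If $A$ and $B$ are graphs on the same nodes with degrees at most $\Lambda/4$, then
\[
\sum_{k\ge1}\Lambda^{-k}\big|\tr M(A)^k-\tr M(B)^k\big|\le\frac8\Lambda\|A-B\|_\Sigma .
\]
\end{lemma}

\begin{proof}
Both $M(A)$ and $M(B)$ have operator norm at most $\Lambda/2$, and their difference has trace norm at most $2\|A-B\|_\Sigma$. Telescoping bounds the $k$-th difference of traces by $2k(\Lambda/2)^{k-1}\|A-B\|_\Sigma$. Finally, $\sum_k k2^{1-k}=4$.
\end{proof}

We also need standard facts about diffusions \cite{FOT,BGL}. Put $\ell=n^{1/d}$, let $\gamma$ be the Gaussian law $N(0,\ell^2I_d)$, and let $\Gamma=\gamma^{\otimes n}$. Both measures satisfy the Poincar\'e inequality $\mathrm{Var}(g)\le\ell^2\,\mathbb{E}|\nabla g|^2$. For a bounded Lipschitz function $U$ on $\mathbb{R}^{nd}$ and a standard Brownian motion $W$, the equation
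\begin{equation}\label{eq_langevin}
dY_u=-\big(\nabla U(Y_u)+\ell^{-2}Y_u\big)\,du+\sqrt2\,dW_u
\end{equation}
has a weak solution from every point, unique in law. By Girsanov's theorem, its law on $[0,1]$ has a density with respect to the Ornstein--Uhlenbeck law obtained for $U=0$. The second moment of this density is at most $\exp(\sup|\nabla U|^2/2)$. Let $\pi=e^{-U}\Gamma$. The process killed on leaving an open set $O$ has a symmetric semigroup $P^O_u$ on $L^2(O,\pi)$, whose Dirichlet form is the closure of $\int|\nabla g|^2d\pi$ on $C_c^\infty(O)$.

\subsection{Problem Definition}

Let $x=(x_1,\dots,x_n)$ list the positions of $n\ge2$ point robots in $\mathbb{R}^d$, $d\ge1$. Their velocities are the control inputs, and may include white noise. Fix $c>0$ and any norm $\|\cdot\|$, and put $a(v)=e^{-c\|v\|}$. The network $A(x)$ has weights $a_{ij}=a(x_i-x_j)$ for $i\ne j$, and we write $m_k(x)=m_k(A(x))$.

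Fix $1\le s\le n$ and $\Delta\ge1$. We call $\{m_k^\star\}_{k=1}^s$ \emph{$\Delta$-realizable} if some configuration $x^\star$ of $n$ robots has these moments and has degrees at most $\Delta$. Every realizable target is $(n-1)$-realizable.

\begin{problem}[Global control of spectral moments]\label{prob}
Given $\Delta$ and a $\Delta$-realizable target, but not $x^\star$, find a feedback law under which $m_k(x(t))\to m_k^\star$ for all $k\le s$ and all initial states.
\end{problem}

Below, $C$ denotes positive constants that depend only on $d$, $c$, the norm and $\Delta$, and that may change between occurrences. In particular, they do not depend on $n$, $s$ or the target. In the proofs, cubes are axis-parallel, and distances and diameters of point sets refer to the maximum norm.

\section{Global Control of Spectral Moments}
\label{sec_control}

\subsection{Controller Design}

One robot in a dense crowd can have a very large effect on the moments. We therefore let crowded robots fade out of the moment error and charge a penalty for them. For a graph $A$ on any number $\nu$ of nodes, set
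\[
w_i\triangleq\min\{1,(\Delta+1-D_i)_+\},\qquad \hat A\triangleq[w_iw_ja_{ij}].
\]
Node $i$ is \emph{active} if $w_i>0$, that is, if $D_i<\Delta+1$, and \emph{saturated} otherwise. With $\Lambda\triangleq4(\Delta+2)$, define
\begin{gather*}
G_k\triangleq\Lambda^{-k}\big(\tr M(\hat A)^k-\nu m_k^\star\big),\qquad Q\triangleq\sum_i(1-w_i),\\
F\triangleq(G_1,\dots,G_s,Q),\qquad V\triangleq|F|+6Q .
\end{gather*}
We evaluate these quantities on a set of robots through its own network. The vector $F$ is additive over disjoint unions of graphs, so $V$ is subadditive. Since $|G_k|\le2^{1-k}\nu$, we have $|F|\le3\nu$ and $V\le9\nu$. An isolated node has $|F|\le1$ and $Q=0$. Moreover, $V$ is a $7$-Lipschitz function of $F$.

For the whole team, the \emph{error} is $R(x)\triangleq V(x)/n\in[0,9]$. Where all degrees are at most $\Delta$, we have
\[
R(x)^2=\sum_{k=1}^s\Lambda^{-2k}\big(m_k(x)-m_k^\star\big)^2,
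\]
which is the cost of \cite{ZPJ} with different coefficients. In particular, $R(x^\star)=0$. Our control law is
\begin{equation}\label{eq_loop}
dx=-\Big(\nabla V(x)+\frac{\theta(R)}{\ell^2}\,x\Big)dt+\sqrt{2\theta(R)}\,dW,
\end{equation}
where $R=R(x)$ and
\[
\theta(R)\triangleq\kappa R^{p},\qquad p\triangleq16(d+1),\qquad\kappa>0 .
\]
We set $\nabla V=0$ where $V$ is not differentiable, and the robots stop if $R$ reaches zero. The next lemma collects the properties of the potential.

\begin{lemma}\label{lem_pot}
(a) If $A'\le A$ entrywise and $\rho_i=D_i-D_i'$, then
\[
|F(A)-F(A')|\le7\sum_{i\text{ active in }A'}\min\{1,\rho_i\}.
\]
For any two graphs on the same nodes, $|F(A)-F(B)|\le7\|A-B\|_\Sigma$.

(b) Adding or removing one robot changes $F$ by at most $C$, and $V$ is $C$-Lipschitz in each position $x_i$.

(c) Removing a saturated robot lowers $V$ by at least $1$.

(d) At most $nR(x)/7$ of the $n$ robots are saturated. If $A^\circ$ is obtained from $A(x)$ by deleting their edges, then $|m_k(A^\circ)-m_k^\star|\le\Lambda^kR(x)$ for $k\le s$.
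\end{lemma}

\begin{proof}
(a) We have $0\le w_i'-w_i\le\min\{1,\rho_i\}$, and $D_i'<\Delta+1$ whenever $w_i'>0$. Put $\omega=\sum_i(w_i'-w_i)=Q-Q'$. Entrywise,
\[
|\hat a_{ij}-\hat a'_{ij}|\le w_iw_j(a_{ij}-a'_{ij})+(w_i'-w_i+w_j'-w_j)a'_{ij}.
\]
Summing and applying Lemma~\ref{lem_trace} gives
\begin{equation}\label{eq_G}
|G-G'|\le\frac8\Lambda\sum_{i,j}w_iw_j(a_{ij}-a'_{ij})+4\omega .
\end{equation}
The sum over $j$ vanishes if $w_i=0$. Otherwise it is at most $\rho_i\le(\Delta+1)\min\{1,\rho_i\}$. Since $|F-F'|\le|G-G'|+\omega$, the first claim follows. For the second, compare $A$ and $B$ with their entrywise minimum.

(b) Robots in the same unit cube are joined by weights of at least $1/C$. Hence a unit cube contains at most $C$ active robots, and
\begin{equation}\label{eq_sum}
\sum_{j\text{ active}}(1+|v-x_j|)\,a(v-x_j)\le C\quad\text{for all }v\in\mathbb{R}^d .
\end{equation}
To remove robot $i$, first delete its edges, using (a) and \eqref{eq_sum} for the configuration $x\setminus i$, and then delete the isolated node. This proves the first claim. If robot $i$ moves by $h$ with $|h|\le1$, let $A'$ be the minimum of the old and new networks. Both exceed $A'$ only on edges at $i$, by at most $C|h|a'_{ij}$. If $i$ is active in $A'$, it contributes at most $C|h|$ in (a). The other nodes active in $A'$ are active in $x\setminus i$, so by \eqref{eq_sum} they contribute at most $C|h|$ in total.

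(c) Delete the edges at the saturated robot. The double sum in \eqref{eq_G} vanishes, and $\omega\ge1$. Thus $|F|$ increases by at most $4\omega$, while $6Q$ decreases by $6\omega$. Deleting the isolated node then increases $V$ by at most $1$.

(d) The first claim follows from $V\ge7Q$. Next, $1-w_iw_j\le(1-w_i)+(1-w_j)$ gives $\|A^\circ-\hat A\|_\Sigma\le2(\Delta+1)Q$. By Lemma~\ref{lem_trace},
\[
n\Lambda^{-k}|m_k(A^\circ)-m_k^\star|\le|G|+4Q\le V,
\]
which is the second claim.
\end{proof}

A change of clock reduces \eqref{eq_loop} to \eqref{eq_langevin}. For $\delta\ge0$, let
\[
O_\delta\triangleq\{R>\delta\},\qquad U_\delta(x)\triangleq-n\int_{R(x)}^9\frac{dr}{\theta(\max\{r,\delta\})},
\]
and let $\pi_\delta=e^{-U_\delta}\Gamma$. We use $U_0$ and $\pi_0$ only on $O_0$. For $\delta>0$, the function $U_\delta$ is bounded, Lipschitz and nonpositive, and equals $U_0$ on $O_\delta$. In the clock $u=\int_0^t\theta(R)\,dt'$, the closed loop becomes \eqref{eq_langevin} with $U=U_\delta$ until it leaves $O_\delta$. We denote this exit time by $\tau_\delta$ in the original clock and by $\sigma_\delta$ in the new one. The change of clock is invertible up to the exit, and
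\begin{equation}\label{eq_clock}
\tau_\delta\le\sigma_\delta/\theta(\delta).
\end{equation}
Hence \eqref{eq_loop} has a weak solution, unique in law, up to $\tau_0=\lim_{\delta\downarrow0}\tau_\delta$. If $\tau_0$ is finite, $x(t)$ has a limit there, because the coefficients grow at most linearly. The limit has $R=0$, and the robots remain at it.

\subsection{Descent by Small Rearrangements}

We now show that a large error can always be reduced by moving a bounded number of robots. The starting point is that $F$ is nearly a sum over small clusters.

\begin{lemma}\label{lem_cut}
Let $x$ consist of $\nu$ robots, of which $\nu_0$ are saturated, and let $r\ge1$. The active robots can be partitioned into clusters $S$, each of diameter at most $r$ and size at most $Cr^d$, so that both
\[
\sum_SF(S)\qquad\text{and}\qquad\sum_S\big(F(x)-F(x\setminus S)\big)
\]
lie within $C(\nu/r+\nu_0)$ of $F(x)$.
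\end{lemma}

\begin{proof}
Partition the active robots by a uniformly shifted grid of side $r$. Robots $i$ and $j$ are separated with probability at most $C|x_i-x_j|/r$. Put $Z_S=\sum_{i\in S,\,j\notin S}a_{ij}$. By \eqref{eq_sum}, active pairs contribute at most $C\nu/r$ to the expectation of $\sum_SZ_S$, and pairs with $j$ saturated contribute at most $C\nu_0$. Fix a shift with $\sum_SZ_S\le C(\nu/r+\nu_0)$.

Deleting all edges that are not inside a cluster and using Lemma~\ref{lem_pot}(a) gives
\[
\Big|F(x)-\sum_SF(S)\Big|\le7\sum_SZ_S+8\nu_0 .
\]
Deleting only the edges that leave $S$ gives $|F(x)-F(x\setminus S)-F(S)|\le14Z_S$. Summing over $S$ proves the second estimate.
\end{proof}

In the remainder of this subsection, $0<\eps\le1$ is fixed.

\begin{lemma}\label{lem_remove}
There are $r\le C/\eps$ and $N\le C\eps^{-d}$ with the following property. Call a nonempty set $S$ \emph{removable} from $x$ if
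\[
V(x\setminus S)\le V(x)-\eps|S|/8
\]
and $S$ is either a single robot or a set of at most $N$ active robots of diameter at most $r$. If $x$ has $\nu\ge C\eps^{-d-2}$ robots and $V(x)\ge\eps\nu/2$, then it has at least $\eps^{d+1}\nu/C$ removable sets.
\end{lemma}

\begin{proof}
Take $r$ to be a large constant times $1/\eps$, and let $N$ be the size bound in Lemma~\ref{lem_cut}. If $\nu_0\ge\nu/r$, the saturated robots provide enough sets, by Lemma~\ref{lem_pot}(c).

Otherwise, take the clusters of Lemma~\ref{lem_cut}. Write $F=F(x)$ and $v_S=F-F(x\setminus S)$, so that $|F|\ge\eps\nu/14$ and $|v_S|\le C|S|$. The linear form $\phi(v)=\langle F,v\rangle/|F|+6v_{s+1}$ has norm at most $7$, and $\phi(F)=V(x)$. The inequality
\[
|F-v|\le|F|-\frac{\langle F,v\rangle}{|F|}+\frac{|v|^2}{2|F|},
\]
together with $\sum_S|S|^2\le N\nu$, yields
\begin{align*}
\sum_S\big(V(x)-V(x\setminus S)\big)&\ge\phi\Big(\sum_Sv_S\Big)-\frac{CN}{\eps}\\
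&\ge\frac{\eps\nu}2-\frac{C\nu}r-\frac{CN}\eps\ \ge\ \frac{\eps\nu}4 .
\end{align*}
Clusters that are not removable contribute at most $\eps\nu/8$ to the left side. Every other cluster contributes at most $CN$, so there are at least $\eps\nu/(CN)$ of them.
\end{proof}

\begin{lemma}\label{lem_pattern}
There is a positive integer $b_0\le C\eps^{-2d-2}$ such that, for every $L\ge b_0$, some configuration $\xi$ of $L$ robots has $V(\xi)\le\eps L/32$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem_cut} to $x^\star$, for which $F=0$ and $\nu_0=0$. Let $\bar n\in[1,Cr^d]$ be the mean cluster size. A uniformly chosen cluster satisfies $|\mathbb{E}F(S)|\le C\bar n/r$. Draw $\lfloor L/\bar n\rfloor$ clusters independently and uniformly. Since $|F(S)|\le3|S|\le Cr^d$, adding variances gives
\[
\mathbb{E}\Big[\Big|\sum F(S)\Big|+\Big|\sum|S|-L\Big|\Big]\le\frac{CL}r+Cr^d\sqrt L .
\]
Fix an outcome satisfying this bound, and place copies of the chosen clusters very far apart. Then add or remove robots until there are exactly $L$. By Lemma~\ref{lem_pot}(a) and (b), the result has $V\le CL/r+Cr^d\sqrt L$. It remains to take $r$ a large constant times $1/\eps$, and $b_0$ a large constant times $r^{2d}/\eps^2$.
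\end{proof}

The next lemma combines removal and reassembly. Its second conclusion says that the rearrangements are well spread over configurations and robots, with a constant independent of $n$.

\begin{lemma}\label{lem_move}
There is a measurable randomized rule that assigns to each $x\in O_\eps$ a sequence $x=z^0,z^1,\dots,z^L$, where $1\le L\le C\eps^{-3(d+1)}$ and $z^l$ is obtained from $z^{l-1}$ by moving one robot $i_l$, such that
\begin{equation}\label{eq_gain}
V(z^L)\le V(x)-\eps/32 .
\end{equation}
Moreover, with $K(\eps)=\exp(C\eps^{-15(d+1)})$, all Borel functions $h_1,\dots,h_n\ge0$ satisfy
\begin{multline}\label{eq_spread}
\int_{O_\eps}\mathbb{E}\sum_{l=1}^L\big[h_{i_l}(z^{l-1})+h_{i_l}(z^l)\big]\,\Gamma(dx)\\
\le\frac{K(\eps)}n\sum_{i=1}^n\int h_i\,d\Gamma .
\end{multline}
\end{lemma}

\begin{proof}
Let $H$ be a sufficiently large constant times $\eps^{-3(d+1)}$.

\emph{Removal.} If $n>H$, remove $b=b_0$ sets in succession, each chosen uniformly among those removable from the current configuration. At most $b_0N\le C\eps^{-3d-2}$ robots are removed. By Lemma~\ref{lem_pot}(b) and the choice of $H$, the current configuration always has at least $n/2$ robots and $V\ge\eps n/2$. Thus Lemma~\ref{lem_remove} applies at every step, and each possible choice has probability at most $H/n$. Let $L\ge b_0$ be the number of robots removed, and let $\xi$ be given by Lemma~\ref{lem_pattern}, fixed once for each $L$.

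If $n\le H$, remove all the robots one at a time, in a fixed order, and put $b=L=n$ and $\xi=x^\star$. Each choice again has probability $1\le H/n$.

In both cases $L\le H$, $V(\xi)\le\eps L/32$, and the remaining configuration $x^-$ satisfies
\[
V(x^-)\le V(x)-\eps L/8 .
\]
List the removed robots as $i_1,\dots,i_L$, set by set, and in increasing order within each set.

\emph{Reassembly.} In each coordinate of $\xi$, shorten to $C_1H$ every gap between consecutive values that exceeds $C_1H$, where $C_1$ is a large constant. Any two points either keep their difference vector or are at distance at least $C_1H$ both before and after. After a translation, the new pattern, still called $\xi$, lies in $[-\varrho+1,\varrho-1]^d$, where $\varrho\ge r$ is a large constant times $H^2$. Let $e_1,\dots,e_L$ be independent and uniform on $[-\eta,\eta]^d$, where $\eta\le1$ is a small constant times $H^{-2}$. Shortening and perturbing change each weight by at most $e^{-C_1H/C}+C\eta$. Since $L\le H$ and $1/\eps\le H$, Lemma~\ref{lem_pot}(a) gives $V(\xi+e)\le\eps L/16$.

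Independently of $e$, choose $v$ uniformly among the points of $[-5\varrho\ell,5\varrho\ell]^d$ that are at distance greater than $4\varrho$ from all robots of $x$ and satisfy
\[
\sum_{l=1}^L\sum_{j=1}^na(v+\xi_l-x_j)\le\frac L\varrho\int_{\mathbb{R}^d}a .
\]
The first condition excludes volume at most $(8\varrho)^dn$. By Markov's inequality, the second excludes volume at most $\varrho n$. The cube has volume $(10\varrho)^dn$, so volume at least $n$ remains.

At step $l$, move robot $i_l$ to $y_l=v+\xi_l+e_l$. The total weight between $y$ and $x^-$ is at most $CL/\varrho$, and its effect on $V$ is at most $\eps L/32$. By subadditivity,
\[
V(z^L)\le V(x)-\frac{\eps L}8+\frac{\eps L}{16}+\frac{\eps L}{32},
\]
which implies \eqref{eq_gain}.

\emph{Counting.} The measure $\mu=n\gamma$ has total mass $n$. Its Lebesgue density is at most $1$ everywhere and at least $e^{-C\varrho^2}$ on $[-6\varrho\ell,6\varrho\ell]^d$, which contains all the $y_l$. Given $x$ and the labels, $y$ has Lebesgue density at most $n^{-1}(2\eta)^{-d(L-1)}$.

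Fix the sizes of the $b$ removed sets, for which there are at most $H^H$ possibilities. On this event, the joint measure of $(x,i_1,\dots,i_L,y)$ has density at most
\begin{equation}\label{eq_density}
(H/n)^b\,n^{-1}(2\eta)^{-d(L-1)}e^{C\varrho^2L}\le n^{-b-1}e^{CH^5}
\end{equation}
with respect to the product of $\Gamma$, counting measure on distinct labels, and $\mu^{\otimes L}$.

Fix also $l$ and $l'\in\{l-1,l\}$. Exchanging $x_{i_j}$ with $y_j$ for all $j\le l'$ preserves the product measure. It turns $x$ into $z=z^{l'}$, and $y$ into a list of $L$ \emph{spare points}. Divide the $2L$ old and new positions into $b+1$ groups: one for the old positions of each removed set, and one for all the new positions. Each of these positions is now represented either by a label $i_j$ of a robot of $z$ or by a spare point. Thus every label and every spare point belongs to exactly one group, determined by $l'$ and the fixed sizes.

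Every group has diameter at most $2\varrho$. In addition, if a robot of $z$ belongs to a group with more than one member, then at most $e^{C\varrho}$ robots of $z$ lie within distance $2\varrho$ of it. For a new position, this holds because all unmoved robots are farther than $3\varrho$. For an old position, the robot was active when its set was removed. Its degree in $z$ is therefore at most $\Delta+1+L$, and each robot within distance $2\varrho$ contributes at least $e^{-C\varrho}$ to this degree.

Now hold $z$ and the value $i_l=i$ fixed. Sum over the other labels and integrate over the spare points, one group at a time. In each group, choose a first member: $i_l$ if it belongs to the group, otherwise any label, and a spare point if the group has no label. The first member contributes a factor of at most $n$, except that $i_l$ contributes $1$. Every further label has at most $e^{C\varrho}$ values, and every further spare point lies in a cube of $\mu$-measure at most $(4\varrho)^d$. The total is at most $n^be^{C\varrho L}$.

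Together with \eqref{eq_density}, this shows that $(z^{l'},i_l)$ has density at most $e^{CH^5}/n$ with respect to $\Gamma$ times counting measure. Summing over $l$, $l'$ and the sizes proves \eqref{eq_spread}.
\end{proof}

\subsection{Convergence Analysis}

Put $q\triangleq19(d+1)$. Our main result solves Problem~\ref{prob} and bounds the time needed to reach a given error.

\begin{theorem}\label{thm_main}
Fix $d\ge1$, $c>0$, a norm on $\mathbb{R}^d$, and $\Delta\ge1$. There are $\kappa,C>0$, depending only on these, such that the following holds for all $n\ge2$ and $1\le s\le n$, all $\Delta$-realizable adjacency or Laplacian moments $\{m_k^\star\}_{k=1}^s$, and every initial state $x(0)\in\mathbb{R}^{nd}$ of the closed loop \eqref{eq_loop}.

(i) Almost surely, $R(x(t))\to0$ and $m_k(x(t))\to m_k^\star$ for all $k\le s$. If $s=n$, all the eigenvalues converge to their targets.

(ii) For each $0<\eps\le1$, with probability at least $1-e^{-n}$, the first time $\tau_\eps$ at which $R\le\eps$ satisfies
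\[
\tau_\eps\le\exp(C\eps^{-q})\Big(n^{2/d}\log n+\frac1n\sum_{i=1}^n|x_i(0)|^2\Big).
\]
\end{theorem}

Part (ii) follows from a lower bound on the Dirichlet eigenvalue of $O_\eps$, whose proof also fixes $\kappa$.

\begin{lemma}\label{lem_gap}
For a sufficiently small constant $\kappa$, every $\eps=2^{-J}$ with $J\in\{0,1,\dots\}$ and every $g\in C_c^\infty(O_\eps)$ satisfy
\[
\int g^2d\pi_\eps\le\exp(C\eps^{-q})\,\frac{\ell^2}n\int|\nabla g|^2d\pi_\eps .
\]
\end{lemma}

\begin{proof}
Put $\eps_j=2^{-j}$. For $x\in O_\eps$, let $j\in\{0,\dots,J\}$ be the least index with $R(x)>\eps_j$, and apply Lemma~\ref{lem_move} with parameter $\eps_j$. Weighting the starting point by $\pi_\eps$ defines a measure on the resulting sequences. Let $\|\cdot\|_*$ be its $L^2$ norm, so that $\|g(z^0)\|_*^2=\int g^2d\pi_\eps$.

Since $R(x)\le9\eps_j$, inequality \eqref{eq_gain} gives
\[
U_\eps(z^0)-U_\eps(z^L)\ge\beta_j\triangleq\frac{\eps_j^{1-p}}{32\cdot9^p\kappa}.
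\]
We have $p-1\ge15(d+1)$, and $K$ does not depend on $\kappa$. We may therefore fix $\kappa$ so small that $\sum_{j\ge0}K(\eps_j)e^{-\beta_j}\le1/4$. Applying \eqref{eq_spread} for each $j$ with $h_i=g^2e^{-U_\eps}$ gives $\|g(z^L)\|_*\le\frac12\|g(z^0)\|_*$. By the triangle inequality,
\begin{equation}\label{eq_contract}
\int g^2d\pi_\eps\le4\|g(z^0)-g(z^L)\|_*^2 .
\end{equation}

Let $g_i=g-\int g\,\gamma(dx_i)$. The subtracted term does not depend on $x_i$, so $g(z^{l-1})-g(z^l)=g_{i_l}(z^{l-1})-g_{i_l}(z^l)$. Hence
\[
\big(g(z^0)-g(z^L)\big)^2\le2L\sum_{l=1}^L\big[g_{i_l}(z^{l-1})^2+g_{i_l}(z^l)^2\big].
\]
By Lemma~\ref{lem_pot}(b), moving one robot by any amount changes $U_\eps$ by at most $C\eps^{-p}$. Along a whole sequence, $U_\eps$ thus varies by at most $C\eps^{-q}$. Applying \eqref{eq_spread} with $h_i=g_i^2e^{-U_\eps}$ and summing over $j\le J$, we obtain
\[
\|g(z^0)-g(z^L)\|_*^2\le\frac{\exp(C\eps^{-q})}n\sum_i\int g_i^2d\pi_\eps .
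\]
The same bound on the oscillation of $U_\eps$ in $x_i$, with the Poincar\'e inequality for $\gamma$, gives
\[
\int g_i^2d\pi_\eps\le\exp(C\eps^{-p})\,\ell^2\int|\nabla_{x_i}g|^2d\pi_\eps .
\]
Substituting the last two bounds in \eqref{eq_contract} proves the lemma.
\end{proof}

\begin{proof}
\emph{Theorem~\ref{thm_main}(ii).} After rounding $\eps$ down, we may assume that $\eps=2^{-J}$ and $x(0)\in O_\eps$. Let $Y$ solve \eqref{eq_langevin} with $U=U_\eps$ and $Y_0=x(0)$. Let $h=P_u^{O_\eps}1$, extended by zero outside $O_\eps$. Put $\alpha=n\ell^{-2}\exp(-C\eps^{-q})$, with the constant of Lemma~\ref{lem_gap}. Since $-Cn\eps^{-p}\le U_\eps\le0$, that lemma gives
\[
\int h^2d\Gamma\le\int h^2d\pi_\eps\le\exp(Cn\eps^{-p}-2\alpha u).
\]
At time $1$, the Ornstein--Uhlenbeck process started from $x(0)$ is Gaussian with mean $e^{-1/\ell^2}x(0)$ and covariance $(1-e^{-2/\ell^2})\ell^2I$. The maximum of its density with respect to $\Gamma$ is
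\[
(1-e^{-2/\ell^2})^{-nd/2}e^{|x(0)|^2/(2\ell^2)}\le(2^{d/2}n)^ne^{|x(0)|^2/(2\ell^2)}.
\]
Also, $|\nabla U_\eps|^2\le Cn\eps^{-2p}$ by Lemma~\ref{lem_pot}(b). The Markov property gives $\mathbb{P}(\sigma_\eps>1+u)\le\mathbb{E}h(Y_1)$. By Girsanov's theorem and the Cauchy--Schwarz inequality,
\begin{multline*}
\mathbb{P}(\sigma_\eps>1+u)^2\\
\le\exp\Big(Cn\eps^{-2p}+n\log n+\frac{|x(0)|^2}{2\ell^2}-2\alpha u\Big).
\end{multline*}
The right side is at most $e^{-2n}$ for $u=\exp(C\eps^{-q})(\ell^2\log n+|x(0)|^2/n)$ with $C$ large enough. Now apply \eqref{eq_clock}.

\emph{Theorem~\ref{thm_main}(i).} We may assume that $R(x(0))>0$. Let $Y$ be the closed loop in the new clock, defined up to $\zeta=\lim_{\delta\downarrow0}\sigma_\delta$. In this part, constants $C'$ may also depend on $n$, $x^\star$ and $\eps$, but not on $\delta$.

We first prove that, for every $\eps>0$,
\begin{equation}\label{eq_hardy}
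\int_{O_\eps}g^2d\pi_0\le C'\int|\nabla g|^2d\pi_0,\qquad g\in C_c^\infty(O_0).
\end{equation}
Let $B$ be the Euclidean unit ball around $x^\star$. Since $g(x^\star)=0$, the Cauchy--Schwarz inequality along rays from $x^\star$ gives
\[
\int_Bg^2dx\le\int_B|\nabla g|^2\,|x-x^\star|^{1-nd}dx .
\]
We have $R(x)\le C'|x-x^\star|$, and $e^{-U_0}$ grows faster than any power of $1/R$ as $R\to0$. The right side is therefore at most $C'\int|\nabla g|^2d\pi_0$. Since $U_0\le0$, the Poincar\'e inequality gives the same bound for $\mathrm{Var}_\Gamma(g)$. Finally,
\[
\int g^2d\Gamma\le C'\Big(\mathrm{Var}_\Gamma(g)+\int_Bg^2d\Gamma\Big),
\]
and $\pi_0\le C'\Gamma$ on $O_\eps$. This proves \eqref{eq_hardy}.

Next, let $f$ be the indicator of $O_\eps$, and let $0<\delta<\eps$. With inner products in $L^2(\pi_0)$, the spectral theorem gives
\[
\int_0^\infty\!\langle f,P_u^{O_\delta}f\rangle\,du=\sup_{g\in C_c^\infty(O_\delta)}\Big\{2\langle f,g\rangle-\int|\nabla g|^2d\pi_0\Big\}.
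\]
By \eqref{eq_hardy}, this is at most $C'\pi_0(O_\eps)<\infty$. Letting $\delta\downarrow0$, we find that $Y$ almost surely spends a finite total time in $O_\eps$, for almost every starting point in $O_\eps$. Applying this to smaller values of $\eps$ extends the conclusion to almost every starting point in $O_0$. From any starting point, the law of $Y_1$ on $\{\zeta>1\}$ is absolutely continuous. By the Markov property, the conclusion holds from every starting point.

It follows that $\liminf_{u\uparrow\zeta}R(Y_u)=0$ if $\zeta=\infty$. If $\zeta<\infty$, this holds by the definition of $\zeta$. Consequently, on the event $\limsup_{u\uparrow\zeta}R(Y_u)>2\eps$, the error crosses from $2\eps$ down to $\eps$ infinitely often.

Consider such a crossing, started at $y$. Until it ends, $Y_u-e^{-u/\ell^2}y$ is the sum of a term bounded by $u\sup|\nabla U_\eps|$ and a continuous Gaussian process that starts at zero and whose law does not depend on $y$. The function $R$ is Lipschitz. Moreover, $R(\lambda y)\to R(y)$ uniformly in $y$ as $\lambda\to1$, by Lemma~\ref{lem_pot}(a) and the fact that $\sup_{t\ge0}|e^{-\lambda t}-e^{-t}|\to0$. Hence there is $u_0>0$, independent of $y$, such that the crossing lasts at least $u_0$ with probability at least $1/2$. By the strong Markov property and the conditional Borel--Cantelli lemma, infinitely many crossings would almost surely require infinite time in $O_\eps$. So the event has probability zero.

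Since $\eps$ was arbitrary, $R(x(t))\to0$ almost surely. Once $R<7/n$, no robot is saturated, and Lemma~\ref{lem_pot}(d) gives $|m_k(x)-m_k^\star|\le\Lambda^kR(x)$. If $s=n$, Newton's identities show that the characteristic polynomial converges, and hence so do its roots.
\end{proof}

At time $\tau_\eps$, a small fraction of the robots may still be saturated. The next result converts the bound on $R$ into bounds on the moments and eigenvalues of the whole network.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm_main}, suppose that $R(x)\le\eps$.

(a) Moving only the saturated robots, each by at most $Cn^{1/d}$, gives a configuration $\tilde x$ with $|m_k(\tilde x)-m_k^\star|\le2\Lambda^k\eps$ for all $k\le s$. The new positions need only be a sufficiently large constant distance from the active robots and from each other.

(b) For the adjacency matrix with the $\ell_1$ or $\ell_2$ norm, the ordered eigenvalues satisfy, without any further motion,
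\[
\frac1n\sum_{i=1}^n|\lambda_i(x)-\lambda_i(x^\star)|\le C\Big(\frac1k+4^k\eps\Big),\qquad1\le k\le s .
\]
\end{corollary}

\begin{proof}
(a) Fix $r\ge1$. Place the saturated robots one at a time at distance at least $r$ from the active robots and from those already placed. At most volume $(2r)^dn$ is forbidden, so each finds a position within distance $2r\ell$. The result has at most $C$ robots per unit cube. As in \eqref{eq_sum}, the weights from any robot to the robots at distance at least $r$ sum to at most $C/r$, which is at most $1$ for a large constant $r$. Then $A(\tilde x)$ has degrees at most $\Delta+2$, and $\|A(\tilde x)-A^\circ\|_\Sigma\le2n\eps/7$. Lemmas~\ref{lem_trace} and~\ref{lem_pot}(d) give the claim.

(b) The left side is the Wasserstein distance $W_1$ between the spectral distributions. Kong and Valiant \cite[Proposition 1]{KV} show that two probability measures on $[-1,1]$, whose vectors of first $k$ moments differ by $\eta$ in Euclidean norm, have $W_1\le C/k+C3^k\eta$. After scaling by $\Lambda$, Lemma~\ref{lem_pot}(d) gives the desired bound between $A^\circ$ and $A(x^\star)$.

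Let $\Psi$ and $\Psi^\circ$ be the spectral distribution functions of $A(x)$ and $A^\circ$. The difference of these matrices has rank at most $2n\eps/7$, so $|\Psi-\Psi^\circ|\le\eps$ by interlacing. For the two norms considered, $a$ is the characteristic function of a Cauchy law or of a product of such laws. Thus $A(x)+I$ and $A^\circ+I$ are positive semidefinite. It follows that $\Psi\le\Psi^\circ$ outside $[-1,\Lambda]$. Both distributions have mean zero, so their distance is $2\int(\Psi-\Psi^\circ)_+\le2(\Lambda+1)\eps$.
\end{proof}

\begin{remark}[Stopping the robots]
Theorem~\ref{thm_main}(i) asserts convergence of the moments, not of the positions, and part (ii) bounds a first passage time. If the robots should come to rest, they can run \eqref{eq_loop} until $\tau_\eps$, carry out Corollary~\ref{cor}(a) and stop. This yields the conclusion sought in \cite[Theorem 5]{ZPJ}, a final configuration with arbitrarily accurate moments, from every initial state and with a time bound.
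\end{remark}

\begin{remark}[Degree bound and rate]
Exact convergence requires only realizability, since one may take $\Delta=n-1$, and the proof of part (i) works for every $\kappa>0$. The time bound is polynomial in $n$ when $\Delta$ is fixed. Some polynomial growth is unavoidable at bounded speed. Indeed, $R\le1$ requires $6n/7$ active robots, and a unit cube holds at most $C$ of them. If a large team starts in a unit cube, some robot must therefore travel a distance of order $n^{1/d}$.
\end{remark}

\section{Examples}
\label{sec_examples}

The first example shows that the controller of \cite{ZPJ} has to be changed. The second specializes our bounds to a large planar formation.

\begin{example}[Failure of gradient descent]\label{ex_counter}
Consider adjacency moments with $n=s=3$, $d=2$ and the $\ell_1$ norm. The closed loop of \cite{ZPJ} is $\dot x=-\nabla(f+b)$, where
\[
f=\sum_{k=2}^3\frac{(m_k-m_k^\star)^2}{4k},\qquad b=\sum_{k=2}^3\frac{\eps_k}{4k(m_k-m_k^\star)^2},
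\]
and the initial state must satisfy $m_k>m_k^\star$. We omit $k=1$, because $m_1\equiv0=m_1^\star$ would leave no admissible state.

Let $x^\star$ consist of $(0,0)$, $(h,0)$ and $(h/2,h/2)$, where $e^{-ch}=1/4$. All three weights equal $1/4$, so $m_2^\star=1/8$ and $m_3^\star=1/32$. On the open set
\[
\mathcal{C}=\{x\mid x_{1r}<x_{2r}<x_{3r},\ r=1,2\}
\]
we have $a_{13}=a_{12}a_{23}$. With $u=a_{12}^2$ and $v=a_{23}^2$, this gives
\[
m_2=\tfrac23(u+v+uv),\qquad m_3=2uv .
\]
If $m_3\ge m_3^\star-0.01$, then $uv>0.01$, and $u+v\ge2\sqrt{uv}$ implies $m_2>0.14>m_2^\star+0.01$. Thus, everywhere in $\mathcal{C}$, some moment misses its target by more than $0.01$.

Choose $\delta$ with $e^{-4c\delta}=3/4$. Consider the states in $\mathcal{C}$ with $|x_{i1}-x_{i2}|<\delta$ for all $i$, and with $u$ and $v$ sufficiently close to $1/6$. They form a nonempty open set. On it, $(m_2,m_3)$ is close to $(13/54,1/18)$, so the states are admissible and $f<0.002$. For all sufficiently small $\eps_2,\eps_3\ge0$, they have $f+b<0.01$.

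In $\mathcal{C}$, the potential depends only on the sums $x_{i1}+x_{i2}$, so the flow preserves the differences $x_{i1}-x_{i2}$. At a first exit from $\mathcal{C}$, two consecutive robots would therefore be within $\ell_1$ distance $2\delta$. This would give $\max\{u,v\}\ge3/4$, hence $m_2\ge1/2$ and $f\ge9/512>0.01$. That is impossible, because $f+b$ does not increase. The trajectory stays in $\mathcal{C}$, and its moment error exceeds $0.01$ forever, however small the barrier parameters are.

The argument in \cite{ZPJ} relabels the robots to place a realization of the target in the initial ordering region. For $d\ge2$, one relabeling cannot in general match the orders in all coordinates.
\end{example}

\begin{example}[Large hexagonal formations]
Take the Euclidean norm in the plane, and let the target be the first $s$ adjacency moments of any $n$ sites of the unit hexagonal lattice. The sum of $e^{-c|v|}$ over the lattice is finite, so $\Delta$ can be chosen independently of $n$. Fix $s$ and a tolerance. From any initial positions in the unit square, Theorem~\ref{thm_main} and Corollary~\ref{cor}(a), with the final motion performed at unit speed, bring all $s$ moments within that tolerance in time $O(n\log n)$, with probability at least $1-e^{-n}$. The same holds for any target formation whose robots keep a fixed minimum separation.
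\end{example}

\section{Conclusions and Future Research}

We showed that a gradient law with degree saturation, weak confinement and error-dependent noise drives the spectral moments of a robot network to any realizable target, almost surely and from every initial configuration. The result covers all norms and both the adjacency and the Laplacian matrix. For targets of bounded degree, a fixed accuracy is reached in time polynomial in the size of the team.

The exponents $p$ and $q$ are not optimized, and our constants are too large to guide tuning. It would be useful to find the true dependence on the accuracy and to obtain polynomial bounds for targets whose degrees grow with $n$. The controller also uses network-wide quantities and treats the robots as points, so distributed implementation and collision avoidance remain open.

\end{document}
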